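# CONSISTENCY OF JACKKNIFE VARIANCE ESTIMATORS FOR LIPSCHITZ AND MONOTONE TRIMMED FUNCTIONALS AT ALMOST EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-\(d\) jackknife; monotone functional; Lipschitz functional; Pólya tree; density theorem; half-sample.

## ABSTRACT

Let \(T\) be a functional of a distribution on the line which is either Lipschitz in the Kolmogorov distance, or monotone and determined by the central quantiles. No differentiability or moment condition is imposed. Let \(F\) be a random perturbation of a fixed distribution, drawn from any law in a wide class. For almost every \(F\), the plug-in estimator is asymptotically normal (possibly degenerate), and the delete-\(d\) jackknife estimates its asymptotic variance consistently when \(d/n\) stays away from 0 and 1.

We then determine how far \(d\) can be lowered. For a Pólya tree with parameters \(4^{\beta l}\), \(\beta>0\), around a continuous distribution, and with \(d/n\) bounded away from 1, almost everywhere consistency holds for every Lipschitz \(T\) if and only if \(d/(n^{2\beta/(2\beta+1)}\log n)\to\infty\). For the monotone class the threshold is the same up to the logarithmic factor. The proof rests on a density theorem for empirical distributions, obtained by coupling a half-sample with a draw from a posterior distribution.

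## 1. INTRODUCTION

Let \(T\) be a real functional on the distribution functions on \(\mathbb R\), and let \(F_n\) be the empirical distribution function of i.i.d. observations \(X_1,\dots,X_n\) from \(F\). We estimate \(\theta=T(F)\) by \(\hat\theta=T(F_n)\), which is assumed measurable. The usual confidence interval needs an expansion

\[
\hat\theta=\theta+\frac1n\sum_{i=1}^n\phi(X_i)+o_p(n^{-1/2}),\qquad E\phi(X_1)=0,\quad \sigma^2=E\phi^2(X_1)<\infty, \tag{1.1}
\]

and a consistent estimator of \(\sigma^2\). For the delete-\(d\) jackknife estimator, defined in (2.1), the second requirement is

\[
\hat\sigma^2_{J(d)}\to_p\sigma^2 . \tag{1.2}
\]

Shao (1987) proved (1.2) for a sample quantile, with \(d\) proportional to \(n\) and no moment condition, when \(F\) has a positive continuous density near \(\theta\). Shi (1991) studied almost sure convergence. Shao and Wu (1989) related the required size of \(d\) to the remainder in (1.1), and Shao (1993) derived consistency from differentiability of \(T\). Recent work, such as Li, Ertefaie and van der Laan (2026), also starts from (1.1) and conditions on its remainder.

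These results require a smoothness property to be verified for the estimator at hand. We ask what is true, and how many observations must be deleted, when no such property is known. Let \(\|\cdot\|\) be the supremum norm and put \(G^\alpha=\min\{\max(G,\alpha),1-\alpha\}\). We consider two classes.

* \(T\) is *Lipschitz* if \(|T(G)-T(G')|\le M\|G-G'\|\) for a constant \(M\). An example is the Kolmogorov distance to an arbitrary set of distributions.
* \(T\) is *monotone trimmed* if \(G\le G'\) implies \(T(G)\ge T(G')\), and \(T(G)\) depends only on \(G^\alpha\) for some fixed \(\alpha\in(0,1/2)\). Monotonicity is the order axiom of Bickel and Lehmann (1975). The class contains quantiles, trimmed means, and every nondecreasing function, continuous or not, of the quantiles of orders in a closed subinterval of \((0,1)\).

No general result can hold at every \(F\). The maximum of the median and the average of the two outer quartiles is monotone trimmed, and (1.1) fails for it at every normal distribution.

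We show that such failures are exceptional. In both classes, (1.1) and (1.2) hold at almost every \(F\), in the sense of Section 2, when \(d\) is proportional to \(n\). For Pólya trees whose parameters grow at least geometrically, we find the exact deletion threshold for the Lipschitz class (Theorems 1 and 2). It is set by the roughness of the population: the smoother the population, the more observations must be deleted. For the monotone trimmed class our necessary and sufficient conditions differ by a factor of order at most \(\log n\), and we have not closed this gap.

The closest statistical results concern the bootstrap. Putter and van Zwet (1996) obtained consistency of suitable substitution estimators outside a set of the first category, and Beran (1997) treated almost every parameter of a parametric model. Almost everywhere differentiability in infinite dimensions is due to Mankiewicz (1973) and Aronszajn (1976), among others, for Lipschitz maps, to Bongiorno (1998) for pointwise Lipschitz maps, and to Borwein, Burke and Lewis (2004) for monotone maps. Our treatment of \(d\) proportional to \(n\) adapts their arguments.

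Smaller \(d\) needs a different idea. The jackknife then examines \(T\) within distance about \(\sqrt d/n\) of \(F_n\). This is much less than the distance from \(F_n\) to \(F\), so differentiability at \(F\) does not suffice. In finite dimensions one would use Lebesgue's density theorem, but that theorem can fail in infinite dimensions (Preiss, 1981). Theorems 3 and 4 supply a statistical substitute. Section 2 states the results and derives Theorem 1, and Section 3 contains the other proofs.

## 2. THE MAIN RESULTS

Let \(1\le d<n\) and \(r=n-d\). For a subset \(s\) of \(\{1,\dots,n\}\) of size \(r\), let \(\hat\theta_s\) be the estimator computed from \(X_i\), \(i\in s\). Write \(E_*\) and \(Var_*\) for the mean and variance over a uniformly chosen \(s\). Then

\[
\hat\sigma^2_{J(d)}=\varepsilon^{-2}Var_*(\hat\theta_s),\qquad \varepsilon=\Big(\frac d{nr}\Big)^{1/2}. \tag{2.1}
\]

We assume throughout that

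\[
\limsup_{n\to\infty} d/n<1, \tag{2.2}
\]

so that \(\varepsilon\) has the order of \(\sqrt d/n\).

Fix any distribution function \(F_0\). It may be discrete, singular or heavy tailed. We take \(F=H\circ F_0\), where \(H\) is a random continuous distribution function on \([0,1]\) with law \(\Pi\). "Almost every \(F\)" means \(\Pi\)-almost every \(H\). The symbols \(\to_p\), \(o_p\) and \(O_p\) always refer to sampling with \(H\) fixed.

Let \(C_0\) be the space of continuous functions on \([0,1]\) that vanish at both ends. Call \(\Pi\) *diffuse* if for each \(m\) one can write

\[
H=Q_m+\sum_{j=1}^{k_m}\xi_{mj}z_{mj}, \tag{2.3}
\]

with random \(Q_m\in C[0,1]\) and \(z_{mj}\in C_0\), so that:

* given \(Q_m\) and the \(z_{mj}\), the vector \(\xi_m\) has a Lebesgue density;
* almost surely, \(\operatorname{dist}(z,\mathcal V_m)\to0\) for all \(z\in C_0\), where \(\mathcal V_m\) is the span of the \(z_{mj}\).

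One example is \(H(u)=u+\sum_j\xi_j\sin\pi ju\), where the \(\xi_j\) are independent with densities, \(|\xi_j|\le c_j\), and \(\pi\sum jc_j<1\). Thus the perturbation can be as small and as smooth as we wish.

The second example is the Pólya tree (Ferguson, 1974). The intervals of level \(l\ge0\) are \(I=(k2^{-l},(k+1)2^{-l}]\), with left and right halves \(I0\) and \(I1\). The ratios \(Y_I=H(I0)/H(I)\) are taken independent and \(\mathrm{Beta}(a_l,a_l)\). In this paper the term *Pólya tree* includes the condition

\[
a_0>0,\qquad a_{l+1}\ge qa_l\quad\text{for some }q>1. \tag{2.4}
\]

Such a law is diffuse by Lemma 1 below. Define

\[
L=L_n=\max\{l:2^la_l\le n\},\qquad \delta_n=(L2^{-L}/n)^{1/2},\qquad d_n^*=nL2^{-L}. \tag{2.5}
\]

Then \(L\to\infty\) and \(2^L=O(n^\gamma)\) for some \(\gamma<1\). Since \(2^la_l\) at least doubles at each level, (2.2) gives \(\delta_r=O(\delta_n)\). If \(a_l=4^{\beta l}\), then \(\beta\) measures the dyadic smoothness of the density of \(H\), and

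\[
d_n^*\asymp n^{2\beta/(2\beta+1)}\log n .
\]

We generate the data as \(X_i=F_0^{-1}(V_i)\), with \(V_i\) i.i.d. from \(H\). Let \(H_n\) and \(H_s\) be the empirical distribution functions of all the \(V_i\) and of those with \(i\in s\). For a distribution \(G\) on \((0,1)\), abbreviate \(T(G\circ F_0)\) to \(T(G)\). This preserves both classes of functionals, and \(\hat\theta=T(H_n)\), \(\hat\theta_s=T(H_s)\).

**Theorem 1:** Let \(T\) be Lipschitz or monotone trimmed, let \(F_0\) be arbitrary, and let \(\Pi\) be diffuse. For almost every \(F\):

(i) (1.1) holds with a bounded \(\phi\);

(ii) (1.2) holds for every \(d\) satisfying (2.2) and \(\liminf d/n>0\);

(iii) if \(\Pi\) is a Pólya tree, (1.2) holds for every \(d\) satisfying (2.2) and \(d/d_n^*\to\infty\).

The proof gives more. For an arbitrary \(T\), the conclusions hold for almost every \(H\) at which

\[
|T(G)-T(H)|=O(\|G-H\|)\quad\text{as }\|G-H\|\to0, \tag{2.6}
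\]

provided in (ii) and (iii) that

\[
\max_s|\hat\theta_s|=O_p(n^b)\quad\text{for some }b\ge0. \tag{2.7}
\]

**Theorem 2:** Let \(\Pi\) be a Pólya tree, let \(F_0\) be continuous, let \(\eta>0\), and assume (2.2).

(i) If \(\liminf d/d_n^*<\infty\), there is a Lipschitz \(T\) for which (1.1) holds and (1.2) fails on a set of \(\Pi\)-probability at least \(1-\eta\).

(ii) If \(\liminf d/(n2^{-L})<\infty\), this \(T\) can also be taken monotone trimmed.

**Corollary:** Let \(F_0\) be continuous and assume (2.2).

(a) For a given Pólya tree, (1.2) holds almost everywhere for every Lipschitz \(T\) if and only if \(d/d_n^*\to\infty\).

(b) For either class, (1.2) holds almost everywhere for every \(T\) in the class and every diffuse \(\Pi\) if and only if \(\liminf d/n>0\).

**Proof:** Only the necessity in (b) needs comment. If \(\liminf d/n=0\), choose \(n_0,n_1,\dots\) with \(n_{k+1}\ge4n_k\) and \(d(n_k)\le n_k2^{-k}\). Put \(a_k=n_k2^{-k}\). Then (2.4) holds, \(L_{n_k}=k\), and Theorem 2(ii) applies. □

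Three further results are used to prove Theorem 1. The first says that \(H_n\) lies much closer to any prescribed set containing \(H\) than the usual distance \(n^{-1/2}\), for almost every \(H\) in that set.

**Theorem 3:** Let \(A\) be a Borel subset of \(C[0,1]\). The following hold for \(\Pi\)-almost every \(H\in A\).

(i) If \(\Pi\) is diffuse, then \(\operatorname{dist}(H+tz,A)=o(t)\) as \(t\downarrow0\) for every \(z\in C_0\), and \(\operatorname{dist}(H_n,A)=o_p(n^{-1/2})\).

(ii) If \(\Pi\) is a Pólya tree, then \(\operatorname{dist}(H_n,A)=O_p(\delta_n)\).

The next result is a quantitative form of the first-order agreement between half-sampling, the Bayesian bootstrap and nonparametric posteriors (see Lo, 1987; Castillo, 2017).

**Theorem 4:** Let \(\Pi\) be a Pólya tree. For \(\Pi\)-almost every \(H\), one can construct a sample \(V_1,\dots,V_{2n}\) from \(H\), a uniform subset \(s\) of size \(n\) independent of the sample, and a random distribution \(\tilde H\) whose conditional law given the sample is the posterior of \(\Pi\), so that

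\[
\|\tilde H-H_s\|=O_p(\delta_n).
\]

**Theorem 5:** If \(T\) is monotone trimmed and \(\Pi\) is diffuse, then (2.6) holds for \(\Pi\)-almost every \(H\). Under (2.2), condition (2.7) holds with \(b=0\) for every \(H\).

We also use an elementary principle. Let \(\mathbb B\) be the space of bounded Borel functions on \([0,1]\). Call a random sequence \(Z_n\in\mathbb B\) *\(C_0\)-tight* if for each \(\eta>0\) there is a finite set \(\mathcal K\subset C_0\) with \(\limsup P\{\operatorname{dist}(Z_n,\mathcal K)>\eta\}<\eta\). This property is preserved by linear combinations with bounded coefficients, and \(\sqrt n(H_n-H)\) has it by Donsker's theorem. If \(Z_n\) is \(C_0\)-tight and the random functions \(g_n\) on \(\mathbb B\) have a common Lipschitz constant, then

\[
g_n(z)\to_p0\ \text{ for each }z\text{ in a dense subset of }C_0\quad\Longrightarrow\quad g_n(Z_n)\to_p0. \tag{2.8}
\]

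To see this, take \(\mathcal K\) in the dense subset and bound \(|g_n(Z_n)|\) by \(\max_{\mathcal K}|g_n|\) plus a multiple of \(\operatorname{dist}(Z_n,\mathcal K)\). No independence is needed.

**Proof of Theorem 1:** Lipschitz functionals are bounded and satisfy (2.6). By Theorem 5, it therefore suffices to work under (2.6) and (2.7).

*Step 1: a Lipschitz replacement for \(T\).* For an integer \(M\ge1\), consider the continuous \(H\) such that \(|T(G)-T(H)|\le M\|G-H\|\) whenever \(\|G-H\|<1/M\). This set is closed. Indeed, if its elements \(H^j\) converge to \(H\), then \(T(H^j)\to T(H)\), and the inequality passes to the limit. By separability it is a countable union of closed sets of diameter less than \(1/M\). As \(M\) varies, these countably many sets cover exactly the \(H\) satisfying (2.6).

Fix one such set \(\mathcal E\), and define

\[
S(g)=\inf_{H'\in\mathcal E}\{T(H')+M\|g-H'\|\},\qquad g\in\mathbb B.
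\]

Then \(S\) is \(M\)-Lipschitz and equals \(T\) on \(\mathcal E\). Consequently,

\[
|T(G)-S(G)|\le2M\operatorname{dist}(G,\mathcal E)\quad\text{if }\operatorname{dist}(G,\mathcal E)<1/M. \tag{2.9}
\]

*Step 2: the derivative.* Put \(D_t(g,z)=[S(g+tz)-S(g)]/t\), which is \(M\)-Lipschitz in \(z\). Apply Rademacher's theorem conditionally in (2.3). Almost surely, for every \(m\), the limit \(\lim_{t\to0}D_t(H,z)\) exists and is linear on \(\mathcal V_m\). By approximation, it exists and is linear on \(C_0\).

By the Riesz theorem the limit is \(S'(z)=\int z\,d\nu\), where \(\nu=\nu_H\) is a signed measure on \((0,1)\) of total variation at most \(M\). This formula extends \(S'\) to \(\mathbb B\). Let

\[
\psi(v)=\int[I(v\le t)-H(t)]\,\nu(dt).
\]

For almost every \(H\in\mathcal E\), Theorem 3(i), (2.9) and (2.8) give

\[
\sqrt n(\hat\theta-\theta)=D_{n^{-1/2}}\big(H,\sqrt n(H_n-H)\big)+o_p(1)=n^{-1/2}\sum_i\psi(V_i)+o_p(1).
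\]

Let \(V_i'\) be a conditionally independent copy of \(V_i\) given \(X_i\). The two samples give the same \(\hat\theta\), so \(n^{-1/2}\sum[\psi(V_i)-\psi(V_i')]\to_p0\). The central limit theorem forces \(\psi(V_1)=\psi(V_1')\) almost surely. Hence \(\psi(V_i)=\phi(X_i)\) for a bounded \(\phi\), which proves (i).

*Step 3: difference quotients at \(H_n\).* Consider \(\mathcal E\) and the countably many closed sets

\[
A=\{g\in C[0,1]:\ x\le D_t(g,z)\le y\ \text{ for all }0<t<1/j\},
\]

where \(x,y\) are rational, \(j\) is a positive integer, and \(z\) belongs to a countable dense subset of \(C_0\). Discard the null sets that Theorem 3 assigns to them. These null sets do not depend on \(d\).

Fix a remaining \(H\in\mathcal E\). In case (ii), \(\varepsilon\asymp n^{-1/2}\). In case (iii), \(\delta_n=o(\varepsilon)\). So in both cases, for each of these sets that contains \(H\),

\[
\operatorname{dist}(H_n,A)+\operatorname{dist}(H_r,A)=o_p(\varepsilon). \tag{2.10}
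\]

If \(x<S'(z)<y\), then \(H\) belongs to the corresponding \(A\) for some \(j\). Also \(|D_\varepsilon(H_n,z)-D_\varepsilon(g,z)|\le2M\|H_n-g\|/\varepsilon\). Thus (2.10) yields

\[
D_\varepsilon(H_n,z)\to_pS'(z) \tag{2.11}
\]

for every \(z\) in the dense subset.

*Step 4: the jackknife.* Let \(Z_s=(H_s-H_n)/\varepsilon\). Then

\[
Z_s=\sqrt{d/n}\,\sqrt r(H_s-H)-\sqrt{r/n}\,\sqrt d(H_{s^c}-H).
\]

Take \(s=\{1,\dots,r\}\). Since \(d,r\to\infty\), the sequence \(Z_s\) is \(C_0\)-tight. Every moment of \(\|Z_s\|\) is bounded, by the Dvoretzky–Kiefer–Wolfowitz inequality. Write

\[
\Delta_s=\frac{\hat\theta_s-S(H_n)}\varepsilon-S'(Z_s)=\frac{T(H_s)-S(H_s)}\varepsilon+\big[D_\varepsilon(H_n,Z_s)-S'(Z_s)\big].
\]

The bracket tends to zero in probability by (2.8) and (2.11). Its absolute value is at most \(2M\|Z_s\|\), so it tends to zero in \(L^2\).

Let \(\Omega_n\) be the event that \(\operatorname{dist}(H_n,\mathcal E)\le\varepsilon\) and \(\max_s|\hat\theta_s|\le n^{b+1}\). Its probability tends to one. On \(\Omega_n\), by (2.9), the other term is bounded in absolute value by

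\[
2M\min\{\operatorname{dist}(H_s,\mathcal E)/\varepsilon,\ 1+\|Z_s\|\}+Cn^{b+1}\varepsilon^{-1}I(\|H_s-H\|\ge1/M).
\]

The first summand tends to zero in \(L^2\) by (2.10). So does the second, since its indicator has expectation at most \(2e^{-2r/M^2}\).

The event \(\Omega_n\) is symmetric in the observations. Hence \(E[I(\Omega_n)E_*\Delta_s^2]\to0\), and \(E_*\Delta_s^2\to_p0\). Finally,

\[
\big|\hat\sigma_{J(d)}-\{Var_*S'(Z_s)\}^{1/2}\big|\le(E_*\Delta_s^2)^{1/2},
\]

and the variance formula for sampling without replacement gives

\[
Var_*S'(Z_s)=\frac1{n-1}\sum_i[\psi(V_i)-\bar\psi]^2\to_p\sigma^2 .\qquad\square
\]

**Remark:** When \(\sigma^2>0\), Theorem 1 shows that the usual normal interval with standard error \(\hat\sigma_{J(d)}/\sqrt n\) has the correct limiting coverage. Positivity holds almost everywhere if \(T\) is monotone trimmed and translation equivariant, \(H\) is strictly increasing, and \(F\) has a bounded density.

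To see this, let \(K\) bound the density. Choose \(u\) with \(H(u)<\alpha\) and \(H(1-u)>1-\alpha\), and take \(z\in C_0\) equal to \(2K\) on \([u,1-u]\). Theorem 3(i) gives \(H^t\in\mathcal E\) within \(o(t)\) of \(H+tz\). For small \(t>0\) we have \((H^t\circ F_0)^\alpha\ge F(\cdot+t)^\alpha\), so \(T(H^t)\le\theta-t\) by (3.6) below. Hence \(S'(z)\le-1\) and \(\nu\ne0\). Since \(H\) is strictly increasing, \(\sigma^2>0\).

## 3. SOME TECHNICAL PROOFS

**Lemma 1:** A Pólya tree is diffuse. For almost every \(H\) there is \(K\ge1\) such that \(H\) has a density between \(1/K\) and \(K\) and, for all \(l\),

\[
\max_I|Y_I-\tfrac12|\le K\Big(\frac{l+1}{a_l}\Big)^{1/2},\qquad 2^{-l}\sum_I|Y_I-\tfrac12|\le Ka_l^{-1/2}, \tag{3.1}
\]

where \(I\) ranges over the intervals of level \(l\).

**Proof:** A \(\mathrm{Beta}(a,a)\) variable \(Y\) has variance at most \(1/(8a)\) and satisfies \(P(|Y-\frac12|>t)\le2e^{-4at^2}\) (Marchal and Arbel, 2017). The first bound in (3.1) follows from this inequality and the Borel–Cantelli lemma. The second follows from Chebyshev's inequality and the same lemma.

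For \(I\) of level \(l\), the number \(2^lH(I)\) is a product of factors \(2Y\) or \(2(1-Y)\), one from each earlier level. By (3.1) and (2.4), the absolute logarithms of these factors are bounded by a summable sequence. This gives the bounds on the density.

For (2.3), take \(\xi_{mj}=H(j2^{-m})\), \(0<j<2^m\). This vector is a diffeomorphic image of the \(Y_I\) of levels below \(m\). It therefore has a density and is independent of the deeper ratios. On the \(j\)th interval \(I\) of level \(m\),

\[
H=\xi_{m,j-1}(1-H^I)+\xi_{mj}H^I,
\]

where \(\xi_{m0}=0\), \(\xi_{m,2^m}=1\), and the conditional distribution function \(H^I\) depends only on the deeper ratios. This defines \(Q_m\) and the \(z_{mj}\). For \(z\in C_0\), the norm \(\|z-\sum_jz(j2^{-m})z_{mj}\|\) is at most the modulus of continuity of \(z\) at \(2^{-m}\). □

**Proof of Theorem 3:** (i) Apply Lebesgue's density theorem conditionally in (2.3). Almost surely on \(\{H\in A\}\), for every \(m\), the vector \(\xi_m\) is a density point of \(\{\xi:Q_m+\sum\xi_jz_{mj}\in A\}\). Hence \(\operatorname{dist}(H+tz,A)/t\to0\) for \(z\in\mathcal V_m\). This ratio is 1-Lipschitz in \(z\), so the convergence extends to \(C_0\). Now apply (2.8) with \(t=n^{-1/2}\).

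(ii) We use the martingale argument of Doob (1949). Let \(\Pi_N\) be the posterior given \(V_1,\dots,V_N\). Under the joint law of \(H\) and the observations, \(H\) is almost surely a function of the infinite sample. Hence \(\Pi_N(A)\to I(H\in A)\) almost surely. By Fubini's theorem and bounded convergence, \(E_H\Pi_{2n}(A)\to1\) for almost every \(H\in A\), where \(E_H\) denotes expectation under sampling from \(H\).

For such an \(H\), the distribution \(\tilde H\) of Theorem 4 belongs to \(A\) with probability tending to one. Therefore \(\operatorname{dist}(H_s,A)=O_p(\delta_n)\). But \(H_s\) in that theorem has the same law as \(H_n\). □

**Proof of Theorem 4:** Fix \(H\) as in Lemma 1 and put \(N=2n\).

*Step 1: the half-sample and the Bayesian bootstrap.* Let \(e_1,\dots,e_N\) be a uniform arrangement of \(n\) ones and \(n\) zeros. Let \(U_1<\dots<U_{N-1}\) be uniform order statistics, with \(U_0=0\) and \(U_N=1\). Each of the processes

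\[
n^{-1}\sum_{i\le k}e_i-k/N\qquad\text{and}\qquad U_k-k/N
\]

can be coupled with a Brownian bridge \(B\) so that it differs from \(N^{-1/2}B(k/N)\) by \(O_p(n^{-1}\log n)\), uniformly in \(0\le k\le N\). For the first process see Chatterjee (2012, Theorem 1.4), and for the second see Csörgő and Révész (1978). Join the two couplings along \(B\), independently of the sample.

Let \(s\) consist of the observations whose ranks \(k\) have \(e_k=1\). Let \(\hat H\) put mass \(U_k-U_{k-1}\) on the observation of rank \(k\). Then \(s\) is uniform and independent of the sample, and

\[
\|H_s-\hat H\|=O_p(n^{-1}\log n)=o_p(\delta_n). \tag{3.2}
\]

Given the sample, \(\hat H\) has \(\mathrm{Dirichlet}(1,\dots,1)\) weights, as in Rubin (1981).

*Step 2: the posterior draw.* Let \(N_I\) be the number of observations in \(I\). Under the posterior, the ratios are independent \(\mathrm{Beta}(a_l+N_{I0},a_l+N_{I1})\) variables (Ferguson, 1974).

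Choose \(m\) with \(2^{-m}\asymp n^{-1}\log^2n\). With probability tending to one, every interval of level \(m\) contains an observation. If this fails, draw \(\tilde H\) from the posterior in any way. If it holds, then given the sample the ratios \(R_I=\hat H(I0)/\hat H(I)\) of levels \(l<m\) are independent \(\mathrm{Beta}(N_{I0},N_{I1})\) variables.

For these \(I\), take further conditionally independent variables \(\Lambda_I\sim\mathrm{Beta}(2a_l,N_I)\) and \(Y_I'\sim\mathrm{Beta}(a_l,a_l)\), and set

\[
\tilde Y_I=(1-\Lambda_I)R_I+\Lambda_IY_I'.
\]

A representation by four independent gamma variables with shapes \(a_l,a_l,N_{I0},N_{I1}\) shows that \(\tilde Y_I\) has its posterior law. Draw the deeper ratios independently from their posterior laws. This defines \(\tilde H\).

Now replace \(\tilde Y_I\) by \(R_I\) one level at a time, starting at level 0. The replacement at level \(l\) leaves the distribution function unchanged at the endpoints of each \(I\) of that level. Inside \(I\) it causes a change of at most \(\hat H(I)|\tilde Y_I-R_I|\). After \(m\) steps the result agrees with \(\hat H\) at all endpoints of level \(m\). Hence

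\[
\|\tilde H-\hat H\|\le\sum_{l<m}\ \max_{I\text{ of level }l}\Lambda_I\hat H(I)|Y_I'-R_I|+\max_{I\text{ of level }m}\hat H(I). \tag{3.3}
\]

*Step 3: bounds.* Here \(C\) denotes \(O_p(1)\) factors that do not depend on \(I\) or on its level \(l\le m\). First,

\[
|N_I/N-H(I)|+|\hat H(I)-H(I)|\le C\{(l+1)2^{-l}/n\}^{1/2}. \tag{3.4}
\]

To prove this, represent \(\hat H(I)-H(I)\) in law as \(\sum_iw_i[I(V_i\in I)-H(I)]/\sum_iw_i\), with independent standard exponential \(w_i\). The summands of the numerator are centered, with \(k\)th absolute moments at most \(k!H(I)\) for \(k\ge2\). By Bernstein's inequality, the numerator exceeds a constant times \(\{NH(I)x\}^{1/2}+x\) in absolute value with probability at most \(2e^{-x}\).

Take \(x=t(l+1)\) with \(t\) large, sum over all intervals, and use \(l+1\le n2^{-l}\) for large \(n\). The same argument applies to \(N_I\), which proves (3.4). In particular, with probability tending to one, \(N_I\asymp n2^{-l}\) and \(\hat H(I)\asymp2^{-l}\) uniformly.

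Next, for \(l<m\),

\[
|Y_I'-Y_I|\le C\{(l+1)/a_l\}^{1/2},\qquad \Lambda_I\le C2^la_l/n. \tag{3.5}
\]

The first bound follows as in Lemma 1. For the second, write \(\Lambda_I=g/(g+g')\), where \(g\) and \(g'\) are gamma variables with shapes \(2a_l\) and \(N_I\). Use \(P(g>4a_l+2x)\le e^{-x}\) with \(x=t(l+1)\), together with \(P(g'<N_I/2)\le e^{-N_I/8}\). A union bound finishes the argument, since \(l+1=O(a_l)\) and \(N_I\) is at least of order \(\log^2n\).

Because \(Y_IH(I)=H(I0)\), (3.4) and (3.5) imply

\[
\begin{aligned}
\hat H(I)|Y_I'-R_I|&\le\hat H(I)|Y_I'-Y_I|+|Y_I\hat H(I)-\hat H(I0)|\\
&\le C(l+1)^{1/2}\big(2^{-l}a_l^{-1/2}+2^{-l/2}n^{-1/2}\big).
\end{aligned}
\]

For \(l\le L\), the first term in parentheses is the larger, and we use (3.5) for \(\Lambda_I\). For \(l>L\), the second is the larger, and we use \(\Lambda_I\le1\). Thus (3.3) is at most

\[
\frac Cn\sum_{l\le L}\{(l+1)a_l\}^{1/2}+C\sum_{l>L}\{(l+1)2^{-l}/n\}^{1/2}+\frac{C\log^2n}n .
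\]

By (2.4) and \(a_L\le n2^{-L}\), this is \(O_p(\delta_n)\). Together with (3.2), it proves the theorem. □

**Proof of Theorem 5:** If \(G^\alpha\le G'^\alpha\), then \(G^\alpha=\{\min(G,G')\}^\alpha\). Therefore

\[
G^\alpha\le G'^\alpha\quad\Longrightarrow\quad T(G)\ge T(G'). \tag{3.6}
\]

Let \(\mathcal N\) be the set of continuous \(H\) at which (2.6) fails. It is Borel, by the closedness shown in Step 1 of the proof of Theorem 1. For rational \(u\in(0,1/2)\), let \(\mathcal U\) be the convex set of continuous distribution functions with \(H(u)<\alpha\) and \(H(1-u)>1-\alpha\). These sets cover all continuous distribution functions on \([0,1]\), so it suffices to show that \(\Pi(\mathcal N\cap\mathcal U)=0\).

Let \(z\in C_0\) satisfy \(z\ge1\) on \([u,1-u]\), and consider any line \(H^t=g+tz\). The \(t\) for which \(H^t\in\mathcal U\) form an interval. On this interval \(T(H^t)\) is nonincreasing by (3.6), so it has a finite derivative at almost every interior point \(t\). At such a point, if \(\eta=\|G-H^t\|\) is small, then

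\[
(H^{t-\eta})^\alpha\le G^\alpha\le(H^{t+\eta})^\alpha .
\]

Hence \(|T(G)-T(H^t)|=O(\eta)\), and \(H^t\notin\mathcal N\).

Thus \(\mathcal N\cap\mathcal U\) meets each line of direction \(z\) in a null set. By Fubini's theorem, its conditional probability in (2.3) is zero whenever \(\mathcal V_m\) contains such a \(z\). This happens with probability tending to one as \(m\to\infty\), which proves the first assertion.

For the second, we use the observation of Shao (1987) that central quantiles of a large subsample cannot be extreme. Let \(r\ge cn\), and choose \(u\) with \(H(u)<c\alpha\) and \(1-H(1-u)<c\alpha\). With probability tending to one, \(H_s(u)\le\alpha\) and \(H_s(1-u)\ge1-\alpha\) for all \(s\). By (3.6), every \(\hat\theta_s\) then lies between the values of \(T\) at the point masses at \(u\) and \(1-u\). □

**Proof of Theorem 2:** We construct a functional which is linear on most populations but oscillates near their empirical distributions.

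Since \(F_0\) is continuous, \(F_0\circ F_0^{-1}\) is the identity on \((0,1)\). It is therefore enough to construct \(T\) on the uniform scale and then apply it to \(G\circ F_0^{-1}\). Put \(p=\infty\) and \(\omega_l=\sqrt l\) in case (i). Put \(p=1\) and \(\omega_l=1\) in case (ii).

Let \(\mathcal G\) be the Borel set on which the bounds of Lemma 1 hold with a fixed \(K\), chosen so that \(\Pi(\mathcal G)>1-\eta\). Put \(J=(1/4,3/4]\) and \(\alpha=1/(8K)\). If \(H\in\mathcal G\) and \(\|G-H\|\le\alpha\), then \(G^\alpha=G\) on \(J\).

*Step 1: separating samples from populations.* For \(l\ge2\), let \(\rho_l(g)\) be the \(L^p(J)\) distance from \(g\) to the functions that are affine on each interval of level \(l\). This is a seminorm.

On an interval \(I\) of level \(i\), the linear interpolants of \(H\) at levels \(i\) and \(i+1\) differ by at most \(H(I)|Y_I-\frac12|\). Summing over \(i\ge l\) and using (3.1) gives

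\[
\rho_l(H)\le C_1\omega_l2^{-l}a_l^{-1/2},\qquad H\in\mathcal G, \tag{3.7}
\]

where \(C_1\) depends only on \(K\).

For \(I\subset J\) of level \(l\), let \(\lambda_I(g)\) be the average of \(g\) over the middle half of \(I\) minus its average over the rest of \(I\). This functional vanishes on affine functions, and \(|\lambda_I(g)|\le2^{l+1}\int_I|g|\). Hence \(\rho_l(g)\) is at least half the maximum of the \(|\lambda_I(g)|\) when \(p=\infty\), and at least a quarter of their average when \(p=1\).

If \(B_0\) is Brownian motion, the \(2^{l-1}\) variables \(\lambda_I(B_0\circ H)\) are independent centered normals. Their variances are at least a constant times \(2^{-l}/K\). Passing to the bridge \(B(t)=B_0(t)-tB_0(1)\) changes \(\rho_l\) by at most \(|B_0(1)|\rho_l(H)=o_p(\omega_l2^{-l/2})\). So there is \(c_1>0\), depending only on \(K\), such that

\[
P\{\rho_l(B\circ H)\ge5c_1\omega_l2^{-l/2}\}\to1\quad\text{as }l\to\infty. \tag{3.8}
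\]

Fix \(j\ge2\) with \(C_12^{-(j-1)/2}\le c_1\). Put \(l=L_n+j\) and \(b=c_1\omega_l(2^{-l}/n)^{1/2}\), and note that \(2^la_l>2^{j-1}n\). By Komlós, Major and Tusnády (1975), we may arrange that

\[
\|H_r-H-r^{-1/2}B\circ H\|=O_p(n^{-1}\log n)=o_p(b).
\]

From (3.7) and (3.8), for every \(H\in\mathcal G\),

\[
\rho_l(H)\le b,\qquad P\{\rho_l(H_r)\ge3b\}\to1. \tag{3.9}
\]

*Step 2: the functional.* By hypothesis, \(\varepsilon=O(b)\) along a sequence \(n_k\). Write \(l_k,b_k,\varepsilon_k\) for the corresponding values, and choose \(\kappa>0\) so that \(\tau_k=\kappa\varepsilon_k\le b_k/2\). After thinning the sequence, \(\tau_k\) decreases, \(\tau_{k+1}/\tau_k\to0\), and \(n_k^{1/2}\min_{i<k}b_i\to\infty\). Define \(\mu(G)=\int_JG^\alpha\) and

\[
W(G)=\sup_k\min\Big\{\big(\rho_{l_k}(G^\alpha)-2b_k\big)^+,\ \tau_k\big[1+\sin(\mu(G)/\tau_k)\big]\Big\},
\]

\[
T_c=-\mu+cW,\qquad 0<c\le1.
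\]

Both \(\mu\) and \(W\) are 1-Lipschitz functions of \(G^\alpha\) in \(L^p(J)\), so \(T_c\) is Lipschitz. If \(p=1\) and \(G\le G'\), then

\[
T_c(G)-T_c(G')\ge(1-c)\int_J(G'^\alpha-G^\alpha)\ge0.
\]

Thus \(T_c\) is monotone trimmed in case (ii).

By (3.9), \(W\) vanishes on \(\mathcal G\). Theorem 3(i) then gives \(W(H_n)=o_p(n^{-1/2})\) for almost every \(H\in\mathcal G\). Fix such an \(H\). Every \(T_c\) satisfies (1.1) with the same variance \(\sigma^2=Var(\zeta_1)\), where \(\zeta_i=\int_JI(V_i\le t)\,dt\).

*Step 3: the jackknife detects \(W\).* From now on \(n=n_k\). Since \(\|H_s-H_n\|\le d/n\to0\), with probability tending to one we have \(H_s^\alpha=H_s\) on \(J\) for every \(s\). On that event \(\mu(H_s)=\bar\zeta_s\), the mean of the \(\zeta_i\) over \(s\). In particular, the jackknife is consistent for \(\mu\).

Consider the supremum defining \(W(H_s)\) for one fixed \(s\). With probability tending to one, the terms of index \(i<k\) vanish, because \(\rho_{l_i}(H_s)\le b_i+\|H_s-H\|\le2b_i\). The terms of index \(i>k\) are at most \(2\tau_{k+1}\). By (3.9), the \(k\)th minimum equals its second entry with probability tending to one. Therefore

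\[
\min\{W(H_s)/\tau_k,\,2\}-1-\sin(\bar\zeta_s/\tau_k)\to0\quad\text{in }L^2. \tag{3.10}
\]

Let \(s,s'\) be independent uniform subsets of size \(r\), and put \(h=|s\setminus s'|\). Given \(s,s'\) and the observations in \(s\cap s'\), the two sines are independent and identically distributed. Hence

\[
E\,Var_*\sin(\bar\zeta_s/\tau_k)\ge E\,v\big(h,\sqrt h/(r\tau_k)\big),
\]

where \(v(0,\cdot)=0\) and

\[
v(h,t)=\inf_{u\in\mathbb R}Var\,\sin\Big(u+th^{-1/2}\sum_{i\le h}\zeta_i\Big).
\]

Each sum has a nonzero absolutely continuous component, and the centered normalized sums converge to a nondegenerate normal law. By periodicity and compactness, \(v(h,t)\) is therefore bounded away from zero over all \(h\ge1\) and all \(t\) in any compact subset of \((0,\infty)\).

Now \(h\le d\) and \(Eh=dr/n\), so \(h/d\to_p1\). It follows that \(\sqrt h/(r\tau_k)\to_p1/\kappa\). By (3.10), the bounded variable \(Var_*\min\{W(H_s)/\tau_k,2\}\) has expectation bounded away from zero for large \(k\). Truncation cannot increase a variance, so

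\[
\varepsilon_k^{-2}Var_*W(H_s)\not\to_p0. \tag{3.11}
\]

*Step 4: the choice of \(c\).* The jackknife estimator for \(T_c\) is a quadratic polynomial in \(c\). Its constant term converges in probability to \(\sigma^2\), and its leading coefficient is the variable in (3.11). If it converged to \(\sigma^2\) for two distinct values \(c\in(0,1]\), that coefficient would converge to zero, contradicting (3.11).

Thus, outside one fixed null set, the measurable sets \(\{H\in\mathcal G:\ (1.2)\text{ holds for }T_c\}\) are disjoint for distinct \(c\). Only countably many of them can have positive probability. For any other \(c\), (1.2) fails for almost every \(H\in\mathcal G\). □
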